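# THE WILD BOOTSTRAP FOR KERNEL REGRESSION BEYOND ERROR BARS: GROWING GRIDS AND WHOLE CURVES

Claude

*Autonomous unpublished manuscript*

Härdle and Marron (1991) proved that the wild bootstrap approximates the joint distribution function of a kernel regression estimator at a fixed number of points. For the same procedure we let the number $N$ of points grow, and we treat all events determined by the estimation errors rounded to precision $n^{-A}$, with $A$ arbitrary. We assume a regular compactly supported kernel, a well-conditioned grid, and errors with enough moments and an absolutely continuous component. The bootstrap error is then, up to a bounded-rate remainder, an explicit function of the error in the estimated bias. With $d$ covariates, $2+\beta$ derivatives ($0<\beta\le2$) and a tuned pilot bandwidth, it is of order $\sqrt N\,n^{-\beta/(4+2\beta+d)}$, and no method has a better minimax rate. Finally, take the normal kernel, infinitely differentiable regression and design density functions, and $d\le2$. Then the whole bootstrap curve can be coupled with the true error curve, bias included, to within any negative power of $n$, with probability tending to one.

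*AMS subject classifications.* Primary 62G09; secondary 62G08, 62G15, 60F05.

*Key words and phrases.* Coupling, kernel smoothing, minimax rate, total variation, wild bootstrap.

## 1. Motivation.

Bootstrap replicates of a regression smooth are used for much more than error bars. One counts their excursions, records where they peak, and scans them for long runs on one side of the estimate. Such uses presume that the replicates have nearly the right distribution as curves. This paper asks how far that is true.

Theorem 1 of Härdle and Marron (1991) shows that the wild bootstrap with an oversmoothed pilot gives asymptotically correct probabilities to orthants, at a fixed number of points. Those authors asked for an analogue in which the number of neighborhoods grows. They also left open whether the pilot bandwidth should be tuned to anything other than the bias.

Later work has mostly concerned suprema and rectangles. Cao-Abad (1991) found rates at one point. Bootstrap bands were justified by Neumann and Polzehl (1998), Claeskens and Van Keilegom (2003) and, for densities, Chernozhukov, Chetverikov and Kato (2014). For rectangles there are now sharp or nearly sharp bounds under arbitrary covariance [Chernozhukov, Chetverikov, Kato and Koike (2026), Lopes and Masini (2026)]. For convex sets see Bentkus (2003), Fang and Koike (2020) and Zhilova (2026). All of these rely on the shape of the event.

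Events of general shape have been approached by coupling. Bickel and Freedman (1983) did this for linear models with many parameters, and Neumann and Polzehl (1998) for the wild bootstrap of a smoother. Recent couplings for regression processes are due to Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026). Measured in standard errors, the accuracy of these curve couplings is at best of order $(nh^d)^{-1/2}$, where $h$ is the bandwidth. Any error in the bias must be added to it.

We prove three results for the unchanged Härdle–Marron procedure.

1. On well-conditioned grids, the largest bootstrap error over events of arbitrary shape, at any polynomial resolution, is given by an explicit formula with a quantified remainder. Like the original theorem, this holds almost surely and uniformly in both bandwidths.
2. With between two and four derivatives, enough moments and a tuned pilot, the resulting rate is minimax optimal. This determines exactly how many such points can be handled.
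3. For the normal kernel, infinitely smooth curves and $d\le2$, there is a coupling over the continuum, bias included, with accuracy $n^{-A}$ for every $A$.

There is a price. Compared with Härdle and Marron we need a more regular kernel, an absolutely continuous component in the errors and, if $d\ge2$, more than three moments. The exceptional probability in our coupling decays only like a small power of $n$. For rectangles alone, the work cited above does not need our condition on the grid.

Several ideas in the proofs are borrowed. Adding squared Hellinger distances over local blocks is familiar from asymptotic equivalence theory [Grama and Nussbaum (1998)]. Konakov, Kucher and Mammen (2026) turn $L_1$ bounds into couplings of Markov processes. Lemma 2 is a classical Edgeworth argument [Bhattacharya and Ranga Rao (1976)]. The deletion of high-leverage points is in the spirit of Dunagan and Vempala (2004), and the lower bound follows Assouad (1983).

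Section 2 describes the method and states the theorems. Section 3 gives examples and consequences for confidence regions. The proofs are in Section 4.

## 2. Bootstrap approximation of general events.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^{d+1}$, with $E|Y|<\infty$. Put $m(x)=E(Y\mid X=x)$, $\varepsilon_i=Y_i-m(X_i)$ and $\sigma_i^2=\operatorname{Var}(Y_i\mid X_i)$. With $K_h(u)=h^{-d}K(u/h)$, the Nadaraya–Watson estimator is

$$\hat m_h(x)=\frac{\sum_iK_h(x-X_i)Y_i}{n\hat f_h(x)},\qquad \hat f_h(x)=\frac1n\sum_iK_h(x-X_i).$$

The residuals are $\hat\varepsilon_i=Y_i-\hat m_h(X_i)$, and the bootstrap responses are $Y_i^*=\hat m_g(X_i)+\hat\varepsilon_iV_i$. The $V_i$ are independent of each other and of the data. They equal $(1-\sqrt5)/2$ with probability $(5+\sqrt5)/10$, and $(1+\sqrt5)/2$ otherwise. Smoothing the $Y_i^*$ with bandwidth $h$ gives $\hat m_h^*$.

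As in Härdle and Marron (1991), the bandwidths range over

$$h\in H_n=[\underline c\,n^{-1/(4+d)},\bar c\,n^{-1/(4+d)}],\qquad g\in G_n=[n^{-1/(4+d)+\delta},n^{-\delta}],$$

where $\delta>0$ is small. We write $P^{Y|X}$ for probability given the design and $P^*$ for probability given the data. The curves to be compared on $\mathcal X=[0,1]^d$ are

$$T=\sqrt{nh^d}\,(\hat m_h-m),\qquad T^*=\sqrt{nh^d}\,(\hat m_h^*-\hat m_g).$$

Define

$$k_x(y)=\sqrt{nh^d}\,\frac{K_h(x-y)}{n\hat f_h(x)},\qquad \Lambda_x\phi=\sum_ik_x(X_i)\{\phi(X_i)-\phi(x)\}.$$

Then

$$T=b+S,\qquad T^*=b+D+S^*,\tag{2.1}$$

where

$$S(x)=\sum_ik_x(X_i)\varepsilon_i,\qquad S^*(x)=\sum_ik_x(X_i)\hat\varepsilon_iV_i,$$

$b(x)=\Lambda_xm$ is the scaled bias, and $D(x)=\Lambda_x(\hat m_g-m)$ is the error in its bootstrap estimate.

Let $U$ be an open set containing $\mathcal X$.

ASSUMPTION 1. On $U$, the variable $X$ has a positive density $f$, and $m$ and $f$ have two continuous derivatives.

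ASSUMPTION 2. $K$ is a symmetric, compactly supported probability density with a Lipschitz gradient.

ASSUMPTION 3. $\sup_{x\in U}E(|\varepsilon|^p\mid X=x)<\infty$ for some $p\ge3$ with $p>2+d/2$.

ASSUMPTION 4. There are $\theta>0$ and a bounded measurable function $\pi\ge0$ such that, for $x\in U$, $P(\varepsilon\in dy\mid X=x)\ge\pi(x,y)\,dy$ and $\int\pi(x,y)\,dy\ge\theta$.

The quartic kernel satisfies Assumption 2. For $d=1$, three moments suffice. The variance function need not be continuous. Put

$$L=n^{4/(4+d)},\qquad \rho_n=L^{-1/2}+n^{2/p}L^{-1}.$$

Thus $L\asymp nh^d\asymp h^{-4}$, and $\rho_n\le2L^{-1/2}$ when $p\ge4+d$.

Call a grid $x_1,\dots,x_N\in\mathcal X$ *$\lambda$-stable* if every eigenvalue of the matrix

$$\big[(K*K)((x_j-x_k)/h)\big]_{j,k\le N}\tag{2.2}$$

is at least $\lambda$. Such grids can have of order $h^{-d}$ points; see Section 3. Bold letters denote vectors of values on the grid, and $\Sigma$ is the covariance matrix of $\mathbf S$ under $P^{Y|X}$.

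The bootstrap law is discrete, so it cannot be accurate on literally all Borel sets. We remove this obstacle by rounding. Fix $A>0$, as large as desired. Let $\mathcal B$ consist of all unions of cubes $n^{-A}(z+[0,1)^N)$, $z\in\mathbb Z^N$, together with all convex Borel sets. Put

$$\mathcal E_n=\sup_{B\in\mathcal B}\big|P^{Y|X}(\mathbf T\in B)-P^*(\mathbf T^*\in B)\big|.$$

This dominates the distance used by Härdle and Marron. It also dominates the total variation distance between the rounded vectors.

THEOREM 1. *Let Assumptions 1–4 hold and fix $A,\lambda>0$. There is a constant $C$ such that, almost surely for all large $n$, the following holds simultaneously for all $h\in H_n$, all $g\in G_n$ and all $\lambda$-stable grids.*

*The eigenvalues of $\Sigma$ lie in $[1/C,C]$. Uniformly over $\mathcal B$, the laws of $\mathbf T$ and $\mathbf T^*$ are within $\sqrt N\rho_n\log^Cn$ of $\mathcal N(\mathbf b,\Sigma)$ and $\mathcal N(\mathbf b+\mathbf D,\Sigma)$, respectively. Moreover,*

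$$\Big|\mathcal E_n-\Big\{2\Phi\Big(\tfrac12|\Sigma^{-1/2}\mathbf D|\Big)-1\Big\}\Big|\le2\sqrt N\rho_n\log^Cn.\tag{2.3}$$

Here $\Phi$ is the standard normal distribution function. When the right side of (2.3) tends to zero, the bootstrap is consistent over $\mathcal B$ if and only if $\sum_jD(x_j)^2\to0$. The remainder does not involve $g$. Up to that remainder, the squared error of the bias estimate, standardized by $\Sigma$, is therefore the right criterion for the pilot even when the entire distribution is of interest.

The next theorem bounds this error and shows that it cannot be avoided. We write $C^s$ for the usual Hölder space.

THEOREM 2. *Let Assumptions 1–4 hold. Then $\sup_{h,g}\sup_{\mathcal X}|D|\to0$ almost surely. Suppose further that $m,f\in C^{2+\beta}(U)$ with $0<\beta\le2$, and put $r_n=n^{-\beta/(4+2\beta+d)}$.*

(a) *Almost surely for all large $n$, uniformly in $h$, $g$ and $x\in\mathcal X$,*

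$$|D(x)|\le C\Big\{g^\beta+\frac{\log n}{\sqrt{ng^{d+4}}}\Big\},\qquad E^{Y|X}D(x)^2\le C\Big\{g^{2\beta}+\frac1{ng^{d+4}}\Big\}.$$

(b) *Take nonrandom $h\in H_n$, nonrandom $\lambda$-stable grids and nonrandom $g\asymp n^{-1/(4+2\beta+d)}$. If $p\ge4+d$, then $\mathcal E_n=O_P(\sqrt N\,r_n)$. For a fixed law of $(X,\varepsilon)$, this is uniform over $m$ in the unit ball $\mathcal M$ of $C^{2+\beta}(\mathbb R^d)$.*

(c) *Take $h$ and the grids as in (b), and let $\varepsilon$ be standard normal and independent of $X$. There is $c>0$ such that, for large $n$ and every data-dependent probability measure $\hat P$ on $\mathbb R^N$,*

$$\sup_{m\in\mathcal M}P\Big\{\sup_{B\text{ a half-space}}|\hat P(B)-P^{Y|X}(\mathbf T\in B)|\ge c\min(1,\sqrt N\,r_n)\Big\}\ge c.$$

For bounded $N$, Theorems 1 and 2 give $\sup_{h,g}\mathcal E_n\to0$ almost surely. This is the original conclusion with orthants replaced by $\mathcal B$. In the model of (c), uniformly consistent estimation of the law of $\mathbf T$ over $\mathcal B$ is possible if and only if

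$$N=o\big(n^{2\beta/(4+2\beta+d)}\big).\tag{2.4}$$

Whenever it is possible, the wild bootstrap achieves it.

With more smoothness the grid can be dispensed with. Below, a coupling is a joint law whose marginals are the law of the first curve under $P^{Y|X}$ and the law of the second under $P^*$.

THEOREM 3. *Let $K$ be the standard normal density, let Assumptions 1, 3 and 4 hold, and fix $A,\kappa>0$. Almost surely for all large $n$, the following holds for all $h\in H_n$ and $g\in G_n$.*

(a) *There is a coupling of $S$ and $S^*$ with*

$$\Pr\Big\{\sup_{\mathcal X}|S-S^*|>n^{-A}\Big\}\le n^\kappa h^{-d/2}\rho_n.$$

(b) *If $m$ and $f$ are infinitely differentiable on $U$, there is a coupling of $T$ and $T^*$ with*

$$\Pr\Big\{\sup_{\mathcal X}|T-T^*|>n^{-A}\Big\}\le n^\kappa h^{-d/2}\big\{\rho_n+g^2+(ng^{d+4})^{-1/2}\big\}.$$

Suppose $p\ge4+d$ and $\kappa$ is small. The bound in (a) tends to zero for $d\le3$. With $g\asymp n^{-1/(8+d)}$, the bound in (b) is of order $n^{\kappa-11/90}$ for $d=1$ and $n^{\kappa-1/30}$ for $d=2$. The bias error $D$ does not limit the accuracy $n^{-A}$. It is absorbed into the noise and affects only the probability that the coupling fails.

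## 3. Examples and applications.

Härdle and Marron use groups of points $x_{j,0}+c_kh$, with finitely many fixed distinct $c_k$. Any number of such groups form a stable grid if kernel windows from different groups are disjoint. Indeed, (2.2) is then block diagonal, and its repeated block is the Gram matrix of distinct translates of $K$, which are linearly independent.

For $d=1$, the equispaced grid with spacing $ch$ is also stable, for every $c>0$ outside a countable set and with $\lambda$ depending on $c$. In this case (2.2) is a Toeplitz matrix with the continuous symbol $c^{-1}\sum_l\hat K((\omega+2\pi l)/c)^2$, where $\hat K$ is the Fourier transform of $K$. The symbol can vanish only if $2\pi/c$ is a difference of two zeros of the entire function $\hat K$.

When $d=1$, the remainder in (2.3) is $O(n^{-1/30}\log^Cn)$ on every stable grid, even with only three moments. With four derivatives and five moments, Theorem 2(b) gives $\mathcal E_n=O_P(\sqrt N\,n^{-2/9})$. For a grid with $N\asymp h^{-d}$, condition (2.4) becomes $\beta>d(4+d)/8$. This is $\beta>5/8$ on the line and $\beta>3/2$ in the plane.

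We give two consequences for coverage. In both, the bandwidths and the stable grids are nonrandom. The first needs no limit theory for the statistic used.

COROLLARY 1. *Let $R_n:\mathbb R^N\to\mathbb R$ depend on the design only and have its sublevel sets in $\mathcal B$. Any function of the rounded vector qualifies. Let $\hat c$ be the $1-\alpha$ quantile of $R_n(\mathbf T^*)$ under $P^*$. Under the conditions of Theorem 2(b) and (2.4),*

$$\limsup P\{R_n(\mathbf T)<\hat c\}\le1-\alpha\le\liminf P\{R_n(\mathbf T)\le\hat c\}.$$

The second extends the coverage theorem of Härdle and Marron to a growing number of neighborhoods. Split the grid into $M=M_n$ groups of bounded size. Let $\hat I_k(u)$ be the closed interval between the $u/2$ and $1-u/2$ bootstrap quantiles of $T^*(x_k)$. For group $j$, choose any data-dependent $u_j\in(0,1)$ such that

$$P^*\{T^*(x_k)\notin\hat I_k(u_j)\text{ for some }k\text{ in group }j\}\le\alpha/M.$$

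COROLLARY 2. *Let Assumptions 1–4 hold. Suppose that $m,f\in C^{2+\beta}(U)$ for some $\beta>0$ and that $M\rho_n=O(n^{-\kappa})$ for some $\kappa>0$. Then*

$$\liminf P\{T(x_k)\in\hat I_k(u_j)\text{ for all }j\text{ and all }k\text{ in group }j\}\ge1-\alpha.$$

For $d=1$ and $p\ge4$, the condition on $M$ holds for every stable grid.

## 4. Proofs.

The letters $c,C$ denote positive constants, $n$ is large, and $\ell=\log^2n$. After shrinking $U$, we may assume that it is a cube on which $f\ge c$ and all the assumed derivatives are bounded and uniformly continuous. Fix a closed cube $\mathcal X'\subset U$ with $\mathcal X$ in its interior.

Assumptions 3 and 4 give $c\le\sigma_i^2\le C$ for $X_i\in U$. By Chebyshev's inequality, after halving $\theta$ we may assume that $\pi(x,y)=0$ for $|y|>y_0$, where $y_0$ is a constant.

We write $d_H$ for the Hellinger distance, the $L_2$ distance between square roots of densities. It bounds total variation, and its square is subadditive over product measures.

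A *net argument* means the following. A bound that fails with sufficiently small polynomial probability is applied on a net of polynomially many parameter values. It is extended to all values by a Lipschitz bound with constant $n^C$. The Borel–Cantelli lemma then makes it hold almost surely for large $n$.

Let $c_i$ depend on the design only and vanish for $X_i\notin U$. Suppose $|\varepsilon_i|\le n^{1/p}$ whenever $X_i\in U$. Then, outside an event of $P^{Y|X}$-probability $2e^{-\ell}$,

$$\Big|\sum_ic_i\varepsilon_i\Big|\le C\Big\{\Big(\ell\sum_ic_i^2\Big)^{1/2}+\ell\,n^{1/p}\max_i|c_i|\Big\}.\tag{4.1}$$

This is Bernstein's inequality for the errors truncated at $n^{1/p}$, whose means are $O(n^{1/p-1})$.

The theorems rest on three lemmas. Lemmas 1 and 3 hold under Assumptions 1, 3 and 4, with $K$ either normal or as in Assumption 2.

LEMMA 1. *Almost surely for all large $n$, the following hold.*

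(i) *Every cube in $U$ of side $t$, with $nt^d\ge\ell$, contains at most $Cnt^d$ design points. For all $x\in\mathcal X'$, $h$ and $g$, both $\hat f_h(x)$ and $\hat f_g(x)$ lie in $[c,C]$, and*

$$\Big|\sum_ik_x(X_i)(X_i-x)\Big|\le C,\qquad c\le\sum_ik_x(X_i)|X_i-x|^2\le C.\tag{4.2}$$

(ii) *The following event $\Omega_n$ occurs: $\sum_i|Y_i|\le n^2$; $|\varepsilon_i|\le n^{1/p}$ for $X_i\in U$; and $|\hat\varepsilon_i-\varepsilon_i|\le\ell L^{-1/2}$ for $X_i\in\mathcal X'$ and all $h\in H_n$.*

LEMMA 2. *Let $W\in\mathbb R^q$ be a sum of independent centered vectors $\xi_i$ and an independent centered normal vector. Suppose $W$ has covariance $I_q$ and characteristic function $\psi$. If $3\le r\le4$, $w\ge1$ and*

$$\sum_iE|\xi_i|^r\le\mu,\qquad\int_{|t|>w}|\psi(t)|\,dt\le\mu,\qquad e^{-w^2/4}\le\mu,$$

*then $d_H^2(W,\mathcal N(0,I_q))\le C_q\,w^{6+q}\mu$.*

The third lemma is the main step. It shows that a local bootstrap sum, although discrete, is close to normal in Hellinger distance after an arbitrarily small polynomial perturbation.

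LEMMA 3. *Fix $q$ and $A_0$, and a design satisfying Lemma 1(i). Let $n^{2/p}\le\nu\le L$ and $\rho(\nu)=\nu^{-1/2}+n^{2/p}/\nu$. Let $\mathcal I$ be a set of $O(\nu)$ indices with $X_i\in\mathcal X'$, let $a_i\in\mathbb R^q$, and let $\eta>0$, all depending on the design only. Put $\Gamma=\sum_{\mathcal I}\sigma_i^2a_ia_i^T+\eta^2I_q$, and suppose*

$$\|\Gamma\|\le n^{A_0}\eta^2,\qquad\sigma_i^2a_i^T\Gamma^{-1}a_i\le\ell/\nu\quad(i\in\mathcal I).\tag{4.3}$$

*If $Z$ is an independent standard normal vector, then under $P^{Y|X}$,*

$$d_H\Big(\sum_{\mathcal I}a_i\varepsilon_i+\eta Z,\ \mathcal N(0,\Gamma)\Big)\le\rho(\nu)\log^Cn.$$

*On $\Omega_n$, outside an event of $P^{Y|X}$-probability $e^{-c\ell}$, the same bound holds under $P^*$ for $\sum_{\mathcal I}a_i\hat\varepsilon_iV_i+\eta Z$, for all $h\in H_n$.*

PROOF OF LEMMA 1. Part (i) follows from Bernstein's inequality and a net argument. For (4.2), symmetry of $K$ shows that $n^{-1}\sum_iK_h(x-X_i)(X_i-x)$ has mean $O(h^2)$. Its deviation is $O(h\sqrt{\log n/L})=o(h^2)$. The corresponding average of $|X_i-x|^2$ has mean of exact order $h^2$ and deviation $o(h^2)$. Finally, $\sqrt{nh^d}\,h^2\asymp1$.

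The first two claims in (ii) follow from $E|Y|<\infty$ and $E|\varepsilon|^p1\{X\in U\}<\infty$. For the third, note that $\hat\varepsilon_i-\varepsilon_i=-(nh^d)^{-1/2}T(X_i)$. In $T(x)=\sum_ik_x(X_i)\{Y_i-m(x)\}$, $x\in\mathcal X'$, observations outside $U$ contribute at most $n^3e^{-c/h^2}$. For the others, the bias part is $O(1)$ by Taylor's theorem and (4.2). The noise part is $O(\log n)$ by (4.1) and a net argument, because $n^{1/p}L^{-1/2}$ is a negative power of $n$. □

PROOF OF LEMMA 2. We may assume that $w^6\mu$ is small. For $|t|\le w$, put $z_j=Ee^{it^T\xi_j}-1$. Then

$$z_j=-\tfrac12E(t^T\xi_j)^2-\tfrac i6E(t^T\xi_j)^3+O(w^4E|\xi_j|^r),$$

and $\sum|z_j|^2\le w^4\sum(E|\xi_j|^r)^{4/r}\le w^4\mu$. Since $\sum E|\xi_j|^2\le q$, Hölder's inequality gives $\sum E|\xi_j|^3\le C\mu^{1/(r-2)}\le C\mu^{1/2}$. Hence

$$\psi(t)=e^{-|t|^2/2}\Big\{1-\tfrac i6\sum_jE(t^T\xi_j)^3+O(w^6\mu)\Big\},\qquad|t|\le w.$$

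By Fourier inversion, $W$ has density $f_W=\varphi(1+P)+R$. Here $\varphi$ is the standard normal density, $P$ is an odd cubic polynomial with coefficients $O(\mu^{1/2})$, and $\sup|R|\le Cw^6\mu$. Considering the cases $|R|\le\varphi|P|$ and $|R|>\varphi|P|$ separately gives

$$(\sqrt{f_W}-\sqrt\varphi)^2\le\min\{|f_W-\varphi|,\ (f_W-\varphi)^2/\varphi\}\le4\varphi P^2+2|R|.$$

The integral of this over the ball of radius $w$ is at most $Cw^{6+q}\mu$. Since $P$ is odd, the masses of that ball under $f_W$ and $\varphi$ differ by at most $Cw^{6+q}\mu$. Its complement has normal mass at most $Ce^{-w^2/4}$. So the complement also contributes at most $Cw^{6+q}\mu$. □

PROOF OF LEMMA 3. Write $\rho=\rho(\nu)$. We may assume that $\ell^2\rho$ is small. Multiply both sums by $\Gamma^{-1/2}$, and put $u_i=\Gamma^{-1/2}a_i$ and $\Gamma_0=\eta^2\Gamma^{-1}$. Then

$$\sum\sigma_i^2u_iu_i^T+\Gamma_0=I_q,\qquad\sigma_i^2|u_i|^2\le\ell/\nu,\qquad\Gamma_0\succeq n^{-A_0}I_q.$$

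Fix $h$ for now. We check the conditions of Lemma 2 with $\mu=C\ell^3\rho^2\ge1/n$.

*Moments.* With $r=\min(p,4)$,

$$\sum E^{Y|X}|u_i\varepsilon_i|^r\le C\ell\,\nu^{1-r/2}\le C\ell\rho^2.$$

For $p<4$ the last step uses $\nu^{3-p/2}\le n^{4/p}$, which holds because $\nu\le n^{4/5}$ and $p(6-p)\le10$.

The errors truncated at $n^{1/p}$ have fourth moments $O(1+n^{4/p-1})$. Truncation changes their second moments by $O(n^{2/p-1})$. By Bernstein's inequality, on $\Omega_n$ and outside probability $Ce^{-\ell}$,

$$\Big\|\sum u_iu_i^T(\varepsilon_i^2-\sigma_i^2)\Big\|\le C\ell^2\rho,\qquad\sum_{\mathcal I}\varepsilon_i^4\le C(\nu+\ell n^{4/p}).$$

On $\Omega_n$ we also have $|\hat\varepsilon_i^2-\varepsilon_i^2|\le2\ell L^{-1/2}(1+\varepsilon_i^2)$. So the covariance $\hat\Gamma$ of the normalized bootstrap sum satisfies $\|\hat\Gamma-I_q\|\le C\ell^2\rho$, and $\sum E^*|u_i\hat\varepsilon_iV_i|^4\le\mu$.

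*Large frequencies.* Let $\psi$ and $\psi^*$ be the two characteristic functions. Both contain the factor $\exp(-t^T\Gamma_0t/2)$, whose integral is at most $Cn^{qA_0/2}$. Fix $t$ with $|t|\ge\ell$ and put $s_i=u_i^Tt$.

If $t^T\Gamma_0t\ge|t|^2/2$, both functions are at most $e^{-|t|^2/4}$ in modulus. Otherwise $\sum\sigma_i^2s_i^2\ge|t|^2/2$. Each term of this sum is at most $\ell|t|^2/\nu$, and the terms below $|t|^2/(4|\mathcal I|)$ add up to at most $|t|^2/4$. Hence there is a set $J_0$ of $k_0=\lceil\nu/(4\ell)\rceil$ indices with

$$\min(1,s_i^2)\ge c\ell^2/\nu,\qquad i\in J_0.\tag{4.4}$$

For $s\neq0$, real $\vartheta$ and $0<\zeta<1$, the set

$$F(s,\vartheta)=\{y:|y|\le y_0+1,\ |\sin(sy-\vartheta)|\le\zeta\min(1,|s|)\}$$

has Lebesgue measure at most $C\zeta$. Indeed, it is covered by $C\max(1,|s|)$ intervals of length $C\zeta/\max(1,|s|)$. Taking $\zeta$ small and using Assumption 4,

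$$1-|E^{Y|X}e^{is\varepsilon_j}|=\inf_\vartheta E^{Y|X}\,2\sin^2(s\varepsilon_j/2-\vartheta)\ge c\min(1,s^2).$$

By (4.4), the product of these moduli over $J_0$ is at most $e^{-c\ell}$. Therefore $\int_{|t|\ge\ell}|\psi|\le1/n$.

For the bootstrap we use the identity

$$|Ee^{isV_1}|^2=1-\tfrac45\sin^2(\sqrt5\,s/2).\tag{4.5}$$

Put $F_i=F(\sqrt5s_i/2,0)$. We must show that many residuals avoid these sets, despite their dependence.

Introduce labels $\chi_i\in\{0,1\}$ such that the pairs $(\chi_i,\varepsilon_i)$ are independent under $P^{Y|X}$ and $P^{Y|X}(\chi_i=1,\varepsilon_i\in dy)=\pi(X_i,y)\,dy$. Outside probability $e^{-ck_0}$, at least $\theta k_0/2$ indices of $J_0$ have label 1.

Take $J\subset J_0$ and condition on the errors outside $J$. Then $\hat\varepsilon_J=(I-\Pi)\varepsilon_J+\text{const}$, where $\Pi$ is a $|J|\times|J|$ matrix of smoothing weights. Its entries are at most $C/L$, so $\|\Pi\|\le Ck_0/L\le1/2$ and $|\det(I-\Pi)|\ge2^{-|J|}$. Since $\pi$ is bounded, a change of variables gives

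$$P^{Y|X}\{\chi_i=1\text{ and }\hat\varepsilon_i\in F_i\text{ for all }i\in J\}\le(C\zeta)^{|J|}.$$

The probability that this happens for some $J$ of size $\lceil\theta k_0/4\rceil$ is at most $2^{k_0}(C\zeta)^{\theta k_0/4}$. This is at most $e^{-k_0}$ if $\zeta$ is a small enough constant.

Thus, outside probability $2e^{-ck_0}$, at least $\theta k_0/4$ indices of $J_0$ have $\chi_i=1$ and $\hat\varepsilon_i\notin F_i$. On $\Omega_n$ they also have $|\hat\varepsilon_i|\le y_0+1$. By (4.4) and (4.5), their factors in $\psi^*(t)$ have a product of modulus at most $e^{-c\ell}$. Fubini's theorem now yields

$$E^{Y|X}\Big[1_{\Omega_n}\int_{|t|\ge\ell}|\psi^*(t)|\,dt\Big]\le e^{-c\ell}.$$

By Markov's inequality, the integral is at most $1/n$ on $\Omega_n$, outside probability $ne^{-c\ell}$.

*Conclusion.* Apply Lemma 2 with $w=2\ell$, in the bootstrap case after multiplying by $\hat\Gamma^{-1/2}$. Since $d_H(\mathcal N(0,\hat\Gamma),\mathcal N(0,I_q))\le C\|\hat\Gamma-I_q\|$, both claims follow for fixed $h$.

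On $\Omega_n$ the residuals are Lipschitz in $h$ with constant $n^C$. Because $\Gamma_0\succeq n^{-A_0}I_q$, the law of the smoothed bootstrap sum is also Lipschitz in $h$, for $d_H$, with constant $n^C$. A union bound over a polynomial net of $H_n$ finishes the proof. □

PROOF OF THEOREM 1. Testing (2.2) on differences of coordinate vectors shows that the points of a stable grid are at least $ch$ apart. In particular $N\le Ch^{-d}\le n$.

*Step 1: the covariance.* Consider the matrix with entries

$$(nh^d)^{-1}\sum_iK\Big(\frac{x_j-X_i}h\Big)K\Big(\frac{x_k-X_i}h\Big).$$

Its expectation lies between two positive multiples of (2.2) in the semidefinite order. By a net argument, each entry is within $C\sqrt{\log n/L}$ of its expectation, uniformly in $x_j,x_k,h$. Each row has boundedly many entries that can be nonzero. Hence the eigenvalues lie in $[c,C]$. The same holds for $\Sigma$, since $\sigma_i^2$ and $\hat f_h(x_j)$ lie in $[c,C]$.

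*Step 2: blocks.* Let $A_1$ be a large constant and $\eta=n^{-A_1}$. Partition space into cubes $Q$ of side $n^{-1/(4+d)}$. Let $J_Q$ be the set of grid indices whose kernel windows meet $Q$, and discard the cubes with $J_Q$ empty. There is a constant $q$ such that $|J_Q|\le q$ and each grid index belongs to at most $q$ of the sets $J_Q$. So at most $qN$ cubes remain.

Each cube contains $O(L)$ design points. For $X_i\in Q$, the vector $a_i=(k_{x_j}(X_i))_j$ is supported on $J_Q$ and satisfies $|a_i|^2\le C/L$. We regard it as an element of either $\mathbb R^{J_Q}$ or $\mathbb R^N$.

Start with all observations in $Q$, and form $\Gamma$ on $\mathbb R^{J_Q}$ as in Lemma 3. While some index has $\sigma_i^2a_i^T\Gamma^{-1}a_i>\ell/L$, delete it and update $\Gamma$. Each deletion multiplies $\det\Gamma$ by $1-\sigma_i^2a_i^T\Gamma^{-1}a_i\le e^{-\ell/L}$. The determinant stays between $\eta^{2q}$ and $C$, so at most $CL/\log n$ indices are deleted.

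Let $S_Q'$ and $S_Q''$ be the sums of $a_i\varepsilon_i$ over the retained and the deleted indices, respectively. The deleted indices of all cubes together contribute a matrix of norm $O(1/\log n)$ to $\Sigma$.

*Step 3: two replacements.* Let $Z_Q,Z_Q'$ be independent standard normal vectors in $\mathbb R^{J_Q}$, and put

$$\tilde S=\sum_Q(S_Q'+\eta Z_Q)+\sum_QS_Q''.$$

The retained indices satisfy (4.3) with $\nu=L$. By Lemma 3 and subadditivity, the first sum can be replaced by an independent normal vector with the same covariance. The cost in total variation is at most $\sqrt{qN}\rho_n\log^Cn$.

That covariance is at least $cI_N$, by Steps 1 and 2. So, for a small constant $\eta_0>0$, the normal vector can be written as $G+\eta_0\sum_QZ_Q'$, with $G$ normal and independent of the rest. Lemma 3 applies to each $S_Q''+\eta_0Z_Q'$, because (4.3) now follows from $|a_i|^2\le C/L$. A second replacement therefore gives

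$$d_{TV}\big(\tilde S,\mathcal N(0,\tilde\Sigma)\big)\le\sqrt N\rho_n\log^Cn,\qquad\|\tilde\Sigma-\Sigma\|\le q\eta^2.$$

The same argument applies to $\mathbf S^*$, with the same normal laws, whenever the bootstrap conclusion of Lemma 3 holds in every block.

*Step 4: uniformity.* Before carrying out Steps 2 and 3, move the grid points, and the value of $h$ used in the weights, to nets of $\mathcal X$ and $H_n$ with mesh $n^{-A_1}$. On $\Omega_n$ this changes $\Sigma$ in norm, and $\mathbf S$ and $\mathbf S^*$ in expected norm, by $O(n^{C_1-A_1})$, where $C_1$ does not depend on $A_1$.

A block is now determined by the design, $Q$, $h$ and at most $q$ net points. So only polynomially many blocks occur, over all grids together. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 3 holds for all of them when $n$ is large.

Take $A_1$ large. We obtain a vector $\tilde S$ with

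$$E^{Y|X}|\tilde S-\mathbf S|\le n^{-A-3},\qquad d_{TV}(\tilde S,\mathcal N(0,\Sigma))\le\epsilon_n:=\sqrt N\rho_n\log^Cn,\tag{4.6}$$

and likewise for $\mathbf S^*$ under $P^*$.

*Step 5: removing the perturbation.* Let $G$ be normal with any mean and covariance $\Sigma$. For $B\in\mathcal B$ and $s>0$,

$$\Pr\{\operatorname{dist}(G,\partial B)\le s\}\le Cn^{A+1}s.\tag{4.7}$$

For a union of cubes, this holds because each coordinate of $G$ is within $s$ of $n^{-A}\mathbb Z$ with probability at most $Cn^As$. For convex sets it follows from the inequality of Ball (1993), in the form given by Bentkus (2003): the $s$-neighborhood of the boundary of a convex set in $\mathbb R^N$ has standard normal measure at most $CN^{1/4}s$.

If exactly one of $\mathbf b+\mathbf S$ and $\mathbf b+\tilde S$ lies in $B$, then either $|\tilde S-\mathbf S|>s$ or $\mathbf b+\tilde S$ is within $s$ of $\partial B$. With $s=n^{-A-2}$, (4.6) and (4.7) give

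$$|P^{Y|X}(\mathbf T\in B)-\mathcal N(\mathbf b,\Sigma)(B)|\le2\epsilon_n+C/n.$$

The same holds for $\mathbf T^*$ with mean $\mathbf b+\mathbf D$. The total variation distance between the two normal laws is $2\Phi(|\Sigma^{-1/2}\mathbf D|/2)-1$, and it is attained on a half-space. After enlarging $C$, this proves (2.3). □

PROOF OF THEOREM 2. Norms are taken on $\mathcal X'$. Taylor's theorem and (4.2) give

$$|\Lambda_x\phi|\le C\|\phi\|_{C^2},\qquad x\in\mathcal X.\tag{4.8}$$

In the pilot we may replace $K$ by its convolution with a smooth symmetric density supported in a ball of radius $n^{-10}$. This changes each pilot weight by $O(n^{-9})$, which is negligible below. The new kernel has bounded second derivatives and third derivatives of order at most $n^{10}$, so net arguments apply.

Put $w_j=K_g(\cdot-X_j)/(n\hat f_g)$ and

$$\Psi(y)=n^{-1}\sum_jK_g(y-X_j)\{m(X_j)-m(y)\}.$$

Then

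$$D(x)=\Lambda_x(\Psi/\hat f_g)+\sum_j(\Lambda_xw_j)\varepsilon_j.\tag{4.9}$$

Derivatives of $\hat f_g$ of order at most two deviate from their bounded means by $O(\sqrt{\log n/(ng^{d+4})})=o(1)$. Hence $\|1/\hat f_g\|_{C^2}\le C$.

By Leibniz's rule, the derivatives of $\Psi$ of order at most two are combinations, with bounded nonrandom coefficients, of averages of

$$\partial^\gamma K_g(y-X_j)\{m(X_j)-m(y)\}\quad(|\gamma|\le2)\qquad\text{and}\qquad\partial^\gamma K_g(y-X_j)\quad(|\gamma|\le1).$$

These variables are $O(g^{-d-1})$ and are nonzero with probability $O(g^d)$. Bernstein's inequality and a net argument give

$$\|\Psi-E\Psi\|_{C^2}\le C\sqrt{\log n/(ng^{d+2})}\le C(ng^{d+4})^{-1/2}.$$

Moreover,

$$E\Psi=\{K_g*(mf)-mf\}-m\{K_g*f-f\}.$$

Its $C^2$ norm tends to zero uniformly in $g$ under Assumption 1. By symmetry of $K$, it is $O(g^\beta)$ when $m,f\in C^{2+\beta}$. With (4.8), this bounds the first term of (4.9).

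Next, (4.8) gives $|\Lambda_xw_j|\le C/(ng^{d+2})$, and at most $Cng^d$ of these coefficients are nonzero. So the second term of (4.9) has conditional variance at most $C/(ng^{d+4})$. By (4.1) and a net argument, it is uniformly $O((ng^{d+4})^{-1/2}\log n)$. This proves the first assertion and (a).

Under the conditions of (b), part (a) gives $|\mathbf D|=O_P(\sqrt N r_n)$, while $\rho_n\log^Cn=o(r_n)$. Theorem 1 then gives the rate. For $m\in\mathcal M$, all constants and probability bounds used above can be chosen independently of $m$. This proves (b).

For (c), let $t=n^{-1/(4+2\beta+d)}$. Tile space by cubes of side $4t$ with centers $z_k$, and call the concentric cube of side $t$ the *core*. Let $N_k$ be the number of grid points in core $k$. Averaging over translations of the tiling shows that we can arrange $\sum_kN_k\ge4^{-d}N$.

Choose a smooth function $\phi$ supported in $(-2,2)^d$ with $\phi(u)=|u|^2$ on $[-1,1]^d$. For $\omega_k\in\{0,1\}$, set

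$$m_\omega(x)=c_0t^{2+\beta}\sum_{k:N_k>0}\omega_k\phi((x-z_k)/t).$$

These functions lie in $\mathcal M$ if $c_0$ is small. Since $h/t\to0$, for $x$ in core $k$ we have

$$\Lambda_xm_\omega=\omega_kc_0t^\beta\sum_ik_x(X_i)\{|X_i-x|^2+2(X_i-x)^T(x-z_k)\}.$$

Condition on a design satisfying Lemma 1(i) and Step 1 above; such designs have probability tending to one. By (4.2), the last sum is at least $c-Ct\ge c/2$. The law of $\mathbf T$ is exactly $P_\omega=\mathcal N(\mathbf b_\omega,\Sigma)$, with $\|\Sigma\|\le C$. The distance over half-spaces between $P_\omega$ and $P_{\omega'}$ is therefore at least

$$c\min\Big\{1,\ r_n\Big(\sum_kN_k1\{\omega_k\ne\omega_k'\}\Big)^{1/2}\Big\}.\tag{4.10}$$

Changing one $\omega_k$ changes the law of the responses by a Kullback–Leibler divergence of at most $Cc_0^2nt^{4+2\beta+d}\le1/2$, for small $c_0$. By Pinsker's inequality, under the uniform prior any estimator misclassifies each $\omega_k$ with probability at least $1/4$. The misclassified fraction, weighted by the $N_k$, then has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/8$.

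Apply this to the $\hat\omega$ for which $P_{\hat\omega}$ is nearest to $\hat P$ over half-spaces. The distance from $\hat P$ to $P_\omega$ is at least half the distance from $P_{\hat\omega}$ to $P_\omega$. Now (4.10) proves (c). □

PROOF OF THEOREM 3. Call a term *negligible* if its supremum over $x\in\mathcal X$ has expectation $O(n^{-A-2})$ under the relevant conditional law. Observations at a fixed positive distance from $\mathcal X$ have weights $O(e^{-c/h^2})$. Their contributions to $S$, $S^*$ and $D$ are negligible, by $\Omega_n$ and the strong law for $|m(X_i)|$ and $E(|\varepsilon_i|\mid X_i)$. In this proof $\alpha$ denotes a multi-index.

*Step 1: reduction to local moments.* Fix a small $\gamma\in(0,\delta)$. Partition $\mathcal X'$ into cubes $Q$ with centers $z_Q$ and side $\tau\asymp n^{-1/(4+d)-\gamma}$, and put $\nu=n\tau^d$. For small $\gamma$ we have $n^{2/p}\le\nu\le L$ and $\nu\tau^2\ge\log n$.

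Let $r$ be a large integer, and let $\phi_Q(y)$ be the vector of monomials $((y-z_Q)/\tau)^\alpha$, $|\alpha|<r$. By Bernstein's inequality, almost surely for large $n$ and all $Q$, the matrix $\nu^{-1}\sum_{X_i\in Q}\phi_Q(X_i)\phi_Q(X_i)^T$ has eigenvalues in $[c,C]$, and

$$\Big|\sum_{X_i\in Q}\nabla\phi_Q(X_i)-n\int_Qf\,\nabla\phi_Q\Big|\le C\tau^{-1}\sqrt{\nu\log n}\le C\nu.\tag{4.11}$$

With $\eta=n^{-A-4}$ and independent standard normal vectors $Z_Q$, define

$$W_Q=\nu^{-1/2}\sum_{X_i\in Q}\phi_Q(X_i)\varepsilon_i+\eta Z_Q.$$

Define $W_Q^*$ in the same way with $\hat\varepsilon_iV_i$ in place of $\varepsilon_i$. Condition (4.3) holds. So, almost surely for large $n$, both vectors are within Hellinger distance $\rho(\nu)\log^Cn$ of the same law $\mathcal N(0,\Gamma_Q)$, with $\Gamma_Q\succeq cI$. For any vectors $v_Q$ determined by the data, it follows that

$$d_{TV}\big((W_Q)_Q,(W_Q^*+v_Q)_Q\big)\le C\tau^{-d/2}\rho(\nu)\log^Cn+C\Big(\sum_Q|v_Q|^2\Big)^{1/2}.\tag{4.12}$$

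Write the Taylor polynomial of $k_x$ at $z_Q$, of degree $r-1$, as $\nu^{-1/2}c_Q(x)^T\phi_Q$. Since $|\partial^\alpha k_x|\le C_\alpha h^{-|\alpha|}$, we have $|c_Q(x)|\le C\sqrt\nu$. On $Q$,

$$\big|\partial^\alpha\{k_x-\nu^{-1/2}c_Q(x)^T\phi_Q\}\big|\le C\tau^{-|\alpha|}n^{-\gamma r},\qquad|\alpha|<r.\tag{4.13}$$

For large $r$, up to negligible terms,

$$S(x)=\sum_Qc_Q(x)^TW_Q,\qquad S^*(x)=\sum_Qc_Q(x)^TW_Q^*.\tag{4.14}$$

Take $v_Q=0$. Couple the two arrays so that they differ with probability equal to their total variation distance. Extend the coupling to the errors and multipliers through their conditional laws given the arrays. Since $\tau^{-d/2}\rho(\nu)\le Cn^{3d\gamma/2}h^{-d/2}\rho_n$, part (a) follows from (4.12), (4.14) and Markov's inequality, if $\gamma$ is small.

*Step 2: derivatives of the pilot error.* Let $\Delta=\hat m_g-m$ and $e_n=\{g^2+(ng^{d+4})^{-1/2}\}\log n$. We have

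$$\hat f_g\Delta=\Psi+n^{-1}\sum_jK_g(\cdot-X_j)\varepsilon_j,$$

with $\Psi$ as in the previous proof. On $\mathcal X'$, observations outside $U$ may be dropped from this identity and its derivatives at an exponentially small cost. Every derivative of the mean of $\Psi$ is then $O(g^2)$.

Bernstein's inequality, (4.1) and a net argument bound the fluctuations of the derivatives of order $k$, for both $\hat f_g\Delta$ and $\hat f_g$, by $C_k(ng^{d+2k})^{-1/2}\log n$. These derivatives are therefore $O(e_ng^{-(k-2)_+})$ and $O(g^{-(k-2)_+})$, respectively. Since $(j-2)_++(k-2)_+\le(j+k-2)_+$, the product and chain rules give

$$|\partial^\alpha\Delta|\le C_\alpha\,e_n\,g^{-(|\alpha|-2)_+}\quad\text{on }\mathcal X'.\tag{4.15}$$

Multiply $\Delta$ by a fixed smooth cutoff that equals 1 near $\mathcal X$ and is supported in the interior of $\mathcal X'$. This changes $D$ negligibly, and (4.15) now holds on all of $\mathbb R^d$.

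*Step 3: the bias error as a shift of the local moments.* In

$$D(x)=\sum_ik_x(X_i)\{\Delta(X_i)-\Delta(x)\},$$

expand $\Delta(x)$ about $X_i$ to degree $r_0-1$. By (4.15) the total remainder is $O(n(h/g)^{r_0})$, which is negligible for a large fixed $r_0$.

For the normal kernel, with derivatives taken in $y$,

$$(x-y)k_x(y)=h^2\nabla k_x(y),\qquad(x-y)^\alpha k_x(y)=h^{|\alpha|}P_\alpha(h\partial)k_x(y).$$

Here $P_\alpha$ is a fixed polynomial of degree $|\alpha|$, obtained by expanding a monomial in Hermite polynomials. For each cube define a linear functional, not depending on $x$, by

$$\begin{aligned}F_Q(\phi)={}&-h^2\Big\{\sum_{X_i\in Q}(\nabla\Delta^T\nabla\phi)(X_i)-n\int_Qf\,\nabla\Delta^T\nabla\phi\Big\}+nh^2\int_Q\phi\operatorname{div}(f\nabla\Delta)\\&-\sum_{X_i\in Q}\ \sum_{2\le|\alpha|<r_0}\frac{h^{|\alpha|}}{\alpha!}\,\partial^\alpha\Delta(X_i)\,\{P_\alpha(h\partial)\phi\}(X_i).\end{aligned}$$

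In $\sum_QF_Q(k_x)$ the two integrals cancel, by integration by parts. So this sum equals $D(x)$ up to a negligible term. Choose $r$ large after $r_0$ has been fixed. By (4.13), we may then replace $k_x$ on each cube by its Taylor polynomial. Up to a negligible term,

$$D(x)=\sum_Qc_Q(x)^Tv_Q,\qquad v_Q=\nu^{-1/2}F_Q(\phi_Q),\tag{4.16}$$

where $F_Q$ acts coordinatewise.

We bound the three terms of $F_Q(\phi_Q)$. In the braces, replacing $\nabla\Delta$ by $\nabla\Delta(z_Q)$ costs at most $C\nu(e_n\tau)\tau^{-1}$. What remains is at most $C\nu e_n$, by (4.11). So the first term is $O(\nu h^2e_n)$, and so is the second. The part of the third term with index $\alpha$ is at most

$$C\nu h^{|\alpha|}e_ng^{2-|\alpha|}(h/\tau)^{|\alpha|}=C\nu h^2e_n\Big(\frac h\tau\Big)^2\Big(\frac{h^2}{\tau g}\Big)^{|\alpha|-2}.$$

Since $\gamma<\delta$, we have $h^2\le\tau g$. Therefore

$$\sum_Q|v_Q|^2\le C\tau^{-d}\nu h^4e_n^2n^{4\gamma}\le Ch^{-d}e_n^2n^{4\gamma}.$$

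By (2.1), (4.14) and (4.16), up to negligible terms,

$$T-b=\sum_Qc_Q^TW_Q,\qquad T^*-b=\sum_Qc_Q^T(W_Q^*+v_Q).$$

Couple as in Step 1, using (4.12) with these $v_Q$. The integers $r$ and $r_0$ affect only constants and powers of $\log n$. So (b) follows if $\gamma$ was chosen small enough in terms of $\kappa$. □

PROOF OF COROLLARY 1. Let $F$ be the distribution function of $R_n(\mathbf T)$ under $P^{Y|X}$, and fix a small $\zeta>0$. On $\{\mathcal E_n\le\zeta\}$,

$$F^{-1}(1-\alpha-\zeta)\le\hat c\le F^{-1}(1-\alpha+\zeta).$$

Both bounds depend on the design only, and $P(\mathcal E_n>\zeta)\to0$. Use $F(F^{-1}(u)-)\le u\le F(F^{-1}(u))$ and let $\zeta\downarrow0$. □

PROOF OF COROLLARY 2. Let $\mathbf T_j,\mathbf T_j^*$ be the subvectors of group $j$, and let $P_j$ be the corresponding marginal of $\mathcal N(\mathbf b,\Sigma)$. Each group is itself stable, so the normal approximations of Theorem 1 hold for it with error $o(1/M)$.

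By Theorem 2(a), $\sup|D|$ is at most a negative power of $n$. Within distance $\log n$ of the mean of $P_j$, the shift by $\mathbf D$ therefore changes the normal density by a factor $1+o(1)$. Outside that ball both laws have mass $o(1/M)$. Hence there are constants $\zeta_n\to0$ such that, with probability tending to one,

$$|P^*(\mathbf T_j^*\in B)-P_j(B)|\le\zeta_n\{P_j(B)+1/M\}\tag{4.17}$$

for all $j$ and all $B$ that are convex or have a convex complement.

Let $I_k(u)$ be the equal-tailed intervals of level $1-u$ for the marginals of $P_j$, taken to be $\mathbb R$ for $u\le0$ and empty for $u>1$. Let $\alpha_j(u)$ be the $P_j$-probability of missing at least one of them. This function is nondecreasing, has a bounded Lipschitz constant, and satisfies $\alpha_j(u)\ge u$ on $[0,1]$. By (4.17),

$$I_k(u_j^+)\subset\hat I_k(u_j)\subset I_k(u_j^-),\qquad u_j^\pm=u_j\pm4\zeta_n(u_j+1/M).$$

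The second inclusion, (4.17) and the choice of $u_j$ give $\alpha_j(u_j^-)\le\{\alpha+o(1)\}/M$. So $u_j=O(1/M)$ and $\alpha_j(u_j^+)\le\{\alpha+o(1)\}/M$, uniformly in $j$.

Fix $\alpha'\in(\alpha,1)$, and let $\bar u_j$ be the largest $u$ with $\alpha_j(u)\le\alpha'/M$. With probability tending to one, every $\hat I_k(u_j)$ contains $I_k(\bar u_j)$. The latter intervals depend on the design only. By Theorem 1 and Bonferroni's inequality, $\mathbf T$ misses one of them with probability at most $\alpha'+o(1)$. Let $\alpha'\downarrow\alpha$. □
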